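# A SHARP DIVISIBILITY THRESHOLD FOR EXTENDED FORMULATIONS OF GROUP-CONSTRAINED FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncapacitated circulations with a prescribed label in a finite abelian group admit small extended formulations. We determine when this remains true after adding balances and capacities that are multiples of an integer $N$. For a fixed group, nonzero target, and $N$, all such hulls have polynomial extension complexity if and only if $N$ is a multiple of the group exponent and is at least the group order. If the first condition fails, an $n\times n$ transportation hull needs $2^{\Omega(n)}$ inequalities. If only the second fails, it needs $n^{\Omega(\log n)}$. For fixed $\Delta$, it follows that polynomial formulations for strictly $\Delta$-modular cographic translated cones extend to all integer right-hand sides in $\operatorname{col}(A)+N\mathbb Z^m$ exactly when $\Delta$ divides $N$. Already for $\Delta=4$, they do not extend to translates of integral polytopes.

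## 1. Introduction

Bhardwaj [2], improving on Paat, Walsh, and Xu [16], gave a formulation with $q|V||E|$ inequalities for circulations constrained in a group of order $q$. That construction needs zero balances and no capacities, and [2, Section 8] asks which further network constraints allow compact formulations. We give an exact answer for balances and capacities that are restricted only by a common divisor. The main work is a superpolynomial lower bound for a fixed group, on instances whose data are all divisible by the group exponent.

Let $G=(V,E)$ be a directed multigraph with at least one arc and incidence matrix $D$. Let $\Gamma$ be an abelian group of order $q\ge2$ and exponent $\rho$. Given arc labels $\gamma_e\in\Gamma$, call $\gamma(x)=\sum_e x_e\gamma_e$ the *label* of $x\in\mathbb Z^E$. For a target $g\in\Gamma$, balances $d\in\mathbb Z^V$, and capacities $u\in(\mathbb Z_{\ge0}\cup\{\infty\})^E$, put

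$$Q=\operatorname{conv}\{x\in\mathbb Z^E: Dx=d,\ 0\le x\le u,\ \gamma(x)=g\}.$$

The instance is *$N$-divisible* if every balance and every finite capacity is a multiple of $N$. The extension complexity $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system that projects onto $Q$.

**Theorem 1.** *Fix $\Gamma$, $g$, and $N\ge1$. The hulls of all $N$-divisible instances have extension complexity polynomial in $|V|+|E|$ if and only if*

$$\rho\mid N\qquad\text{and}\qquad(g=0\ \text{ or }\ N\ge q).$$

*The same criterion holds for the uncapacitated $N$-divisible instances alone, and for circulations in which every arc has capacity $N$.*

For $g=0$, sufficiency is essentially [2, Remark 37]: divisibility by the exponent makes $Q$ equal to its linear relaxation. Theorem 1 shows that for every nonzero target the group order becomes a second, exact threshold. An obstruction to replacing order by exponent also appears in [2, Proposition 36], but there the group grows with the instance. Here $\Gamma=(\mathbb Z/2\mathbb Z)^2$ and $N=2$ already suffice.

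One family gives all the lower bounds. Take $n$ sources of supply $N$ and $n$ sinks of demand $N$. Join each source to each sink by $q$ uncapacitated arcs, one with each label. Denote the hull for target $g$ by $T_n=T_n(\Gamma,g,N)$.

**Theorem 2.** *Fix $\Gamma$, $g$, and $N$, and let $n$ be sufficiently large.*

*(a) If $\rho\mid N$, $N<q$, and $g\ne0$, then $\operatorname{xc}(T_n)\ge n^{c\log n/\log q}$ for an absolute constant $c>0$.*

*(b) If $\rho\nmid N$, then $\operatorname{xc}(T_n)\ge2^{cn}$ for some $c=c(\Gamma,N)>0$.*

In the remaining cases we construct formulations, with no restriction on the number of terminals or capacitated arcs.

**Theorem 3.** *Let $\lambda=\lfloor\log_2q\rfloor$, and consider an $N$-divisible instance with $\rho\mid N$. If $N\ge q$, then*

$$\operatorname{xc}(Q)=O\big((q|V|)^\lambda|E|\big).\tag{1}$$

*If $N\ge\lambda q$, then*

$$\operatorname{xc}(Q)=O\big(q^2|V||E|+q^2\lambda\big).\tag{2}$$

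*The implied constants are absolute.*

Table 1 collects the bounds. As an example, take $\Gamma=\mathbb Z/2\mathbb Z$ and $g=1$. For $N=1$, the hull $T_n$ is the odd-red bipartite matching polytope, which has exponential extension complexity [9]. For $N=2$, it is the Minkowski sum of that polytope and its even counterpart, and (1) gives a formulation of size $O(n^3)$.

| Divisor | Target | $\operatorname{xc}(T_n)$ |
|---|---|---|
| $\rho\nmid N$ | any | $2^{\Theta(n)}$ |
| $\rho\mid N$ | zero | $O(n^2)$ |
| $\rho\mid N$, $N<q$ | nonzero | at least $n^{\Omega(\log n)}$ |
| $\rho\mid N$, $N\ge q$ | nonzero | $O(n^{\lambda+2})$ |
| $\rho\mid N$, $N\ge\lambda q$ | nonzero | $O(n^3)$ |

TABLE 1. Bounds for fixed $\Gamma$ and $N$. The upper bounds in the first two rows come from [2, Theorem 3 and Remark 37].

The threshold also measures how far the cone hypothesis of [2, Theorem 1] can be relaxed. An integer matrix $A$ of full column rank is *strictly $\Delta$-modular* if its maximal minors lie in $\{0,\pm\Delta\}$. Let $P(A,b)=\{x:Ax\le b\}$, with integer hull $P_I(A,b)$. The translated cones of [2, 16] are the case $b\in\operatorname{col}(A)$.

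**Corollary 4.** *Fix $\Delta\ge2$ and $N\ge1$. Consider strictly $\Delta$-modular matrices $A\in\mathbb Z^{m\times n}$ with cographic row matroid, and integer vectors $b\in\operatorname{col}(A)+N\mathbb Z^m$. All the hulls $P_I(A,b)$ have extension complexity polynomial in $n$ if and only if $\Delta\mid N$. If $\Delta\mid N$ and $N\ge\Delta\lfloor\log_2\Delta\rfloor$, the bound is $O(\Delta^2n^2+\Delta^2\log\Delta)$.*

*If $\Delta$ is not squarefree, there is a family of such matrices $A$ and integer vectors $b$ for which $P(A,b)$ is a translate of an integral polytope and $\operatorname{xc}(P_I(A,b))\ge n^{\Omega(\log n)}$.*

The number $q$ enters the two directions differently. For the upper bound, $q$ copies of an integral flow can be spread over the $q$ sheets of a covering graph. This leaves room to correct the label along a path. For the lower bound, we color vertices cyclically with $q$ colors and hide one color change on a long path. When $N<q$, certifying a certain valid inequality requires knowing which of the $q$ changes is hidden. Finding it is an ordered search problem, and a lifting theorem turns each of the logarithmically many queries into a polynomial factor in formulation size.

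Covering graphs with enumerated base vertices were used for uncapacitated circulations by Conforti, Fiorini, Huynh, and Weltge [6] and in [2, 16]. Deleting zero-sum families of cycles is a standard proximity argument; see [12, 16]. The additional ingredient in Theorem 3 is the even distribution of balances and capacities over the sheets.

Theorem 2(b) extends the bound of Jia, Svensson, and Yuan [9] for $q=2$ and $N=1$. Its proof follows the counting scheme of Rothvoss [19] and the information-theoretic treatment of shifted matching matrices by Braun and Pokutta [3]. Semidefinite bounds for those shifted matrices appear in [15]. These arguments use vertex labels whose total conflicts with the target. When $\rho\mid N$, every such total is zero, so Theorem 2(a) uses a different family of inequalities.

Lifting from juntas to nonnegative rank was developed by Chan, Lee, Raghavendra, and Steurer [5], Göös et al. [7], and Kothari, Meka, and Raghavendra [11]. Recent related results for semidefinite rank are [10, 17]. The usual lifting theorems prescribe every entry of a pattern matrix. In a transportation problem, the unselected vertices must be matched too, and we control the slack only on the exponentially rare entries where this costs nothing. We prove a lifting theorem for such partial matrices. It combines a Fourier estimate of the kind used by Göös, Pitassi, and Watson [8] with Razborov's encoding proof of the switching lemma [18]. Degree lower bounds for ordered search go back to Buhrman and de Wolf [4].

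**1.1. Notation and organization.** The incidence column of an arc $(v,w)$ is $\mathbf e_w-\mathbf e_v$. We write $(w)_k=w(w-1)\cdots(w-k+1)$ and $\mathbb Z_q=\mathbb Z/q\mathbb Z$. For flows and integer hulls we use the standard facts in [20]. If a matrix $Z$ lists the slacks of valid inequalities at points of a polytope $P$, its nonnegative rank satisfies $\operatorname{rk}_+Z\le\operatorname{xc}(P)+1$ [21]. Since $T_n$ is isomorphic to a face of $T_{n+1}$, its extension complexity is nondecreasing in $n$.

Section 2 proves Theorem 3. Section 3 gives the lifting theorem, and Sections 4 and 5 prove the two parts of Theorem 2. Section 6 derives Theorem 1 and Corollary 4, and Section 7 records what remains open.

## 2. The covering network

**2.1. Construction.** Consider an $N$-divisible instance with $\rho\mid N$. We may assume $Q\ne\emptyset$. Let

$$P=\{y\in\mathbb R^E:Dy=d/N,\ 0\le y\le u/N\},$$

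and let $C$ be its recession cone. The polyhedron $P$ is integral. The set $Q$ is the hull of the points of $NP$ in a coset of a full-rank lattice, so it is a pointed polyhedron with recession cone $C$. For a nonnegative multiple $t$ of $\rho$, the set $tP$ is a convex hull of integer vectors of label zero. In particular, $Q=NP$ when $g=0$.

The cover $\tilde G$ has vertex set $V\times\Gamma$. For every $e=(v,w)$ and $a\in\Gamma$, it has an arc from $(v,a)$ to $(w,a+\gamma_e)$ of capacity $u_e/N$. Give $(v,a)$ the balance $d_v/N$. Vectors on $\tilde G$ are projected to $\mathbb R^E$ by summing over $a$. For a list $\sigma=((r_1,g_1),\dots,(r_k,g_k))$ in $V\times\Gamma$, add

$$\sum_i(\mathbf e_{(r_i,g_i)}-\mathbf e_{(r_i,0)})$$

to these balances. Let $R_\sigma$ be the projection of the resulting flow polyhedron.

**Lemma 5.** *Each nonempty $R_\sigma$ has recession cone $C$ and is a convex hull of integer points of $qP$ with label $\sum_ig_i$.*

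*Proof.* The flow polyhedron on $\tilde G$ is integral. Summing its constraints over $a$ shows that it projects into $qP$. The label of a projected integer flow is the sum of the group coordinates of the vertices, weighted by their balances. Since $\sum_vd_v=0$, this is $\sum_ig_i$. A vector of $C$ lifts to a recession direction by dividing it equally among the sheets. ∎

**2.2. Vertices of the hull.** For $y\in P$, let $\tilde y$ have value $y_e$ on every arc above $e$. It satisfies the unmodified balances and the capacities of $\tilde G$, and it projects to $qy$.

**Lemma 6.** *Suppose $N\ge q$. Every vertex of $Q$ has the form $Ny+z_1+\dots+z_\lambda$, where $y\in P\cap\mathbb Z^E$ and the $z_i$ have disjoint supports. Each $z_i$ is the projection of a vector $\tilde z_i$ with balance $\mathbf e_{(r_i,g_i)}-\mathbf e_{(r_i,0)}$, such that $\tilde y+\tilde z_i$ satisfies the arc bounds of $\tilde G$. Moreover, $\sum_ig_i=g$.*

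*Proof.* Let the vertex $x$ be the unique minimizer of $c$ over $Q$. Since $c$ is nonnegative on $C$, it has an integer minimizer $y$ over $P$. Call an integer vector $z'$ *admissible* if $y+\varepsilon z'\in P$ for small $\varepsilon>0$. Admissible vectors have nonnegative cost. The vector $z=x-Ny$ is admissible and has label $g$.

Write $z\sqsubseteq z'$ if every $z_e$ lies between $0$ and $z'_e$. We claim that

$$z'\text{ admissible},\quad\gamma(z')=g,\quad c^\top z'\le c^\top z\quad\Longrightarrow\quad z\sqsubseteq z'.\tag{3}$$

Decompose $z'$ conformally into signed cycles, which are admissible. Among any $q$ cycles, some nonempty subfamily has label zero. Delete such subfamilies until fewer than $q$ cycles remain. Their sum $z''\sqsubseteq z'$ has label $g$, cost at most $c^\top z$, and entries of absolute value less than $N$. Because $y$ and $u/N$ are integral, $Ny+z''$ is feasible. Uniqueness gives $z''=z$, proving (3).

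By (3), no nonzero integer circulation $w\sqsubseteq z$ has label zero, since we could take $z'=z-w$. Let $z_1,\dots,z_k$ be the restrictions of $z$ to the connected components of its support, and put $g_i=\gamma(z_i)$.

The $2^k$ subset sums of the $g_i$ are distinct. Otherwise two disjoint index sets $I,J$ have equal label sums, and both are nonempty by the preceding observation. Name them so that $I$ has no greater cost than $J$. Then $z'=z+\sum_Iz_i-\sum_Jz_i$ contradicts (3). Thus $k\le\lambda$.

Orient the arcs of $z_i$ by their signs, repeat each $|z_{i,e}|$ times, and take an Euler tour from a vertex $r_i$. Its lift from $(r_i,0)$ ends at $(r_i,g_i)$. The lift repeats no vertex, since a repetition would give a nonzero circulation $w\sqsubseteq z$ of label zero. Its signed incidence vector $\tilde z_i$ therefore has entries in $\{0,\pm1\}$, with the signs of $z$. By admissibility, $\tilde y+\tilde z_i$ satisfies the arc bounds. If $k<\lambda$, pad with zero vectors. ∎

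**2.3. Exactness and size.**

*Proof of Theorem 3.* Let $\sigma$ range over the lists of length $\lambda$ with $\sum_ig_i=g$. For $N\ge q$ and $N\ge\lambda q$, respectively, we have

$$Q=(N-q)P+\operatorname{conv}\bigcup_\sigma R_\sigma,\tag{4}$$

$$Q=(N-\lambda q)P+\operatorname{conv}\bigcup_\sigma\sum_{i=1}^\lambda R_{(r_i,g_i)}.\tag{5}$$

Indeed, $\rho$ divides $N$ and $q$, so Lemma 5 puts the right sides inside $Q$. They contain every vertex of $Q$ by Lemma 6: use $\tilde y+\sum_i\tilde z_i$ for (4), and the separate flows $\tilde y+\tilde z_i$ for (5). They are also invariant under adding $C$.

There are $|V|^\lambda q^{\lambda-1}$ lists, and each $R_\sigma$ uses at most $2q|E|$ inequalities. Disjunctive programming [1] applied to (4) gives (1).

For (5), take a unit flow from $(0,0)$ to $(\lambda,g)$ in the network with the $\lambda q^2$ arcs $(i-1,a)\to(i,a+h)$. Introduce variables $\theta_{r,h}\ge0$ such that $\sum_r\theta_{r,h}$ is the total flow on arcs of increment $h$. Path decomposition shows that the feasible $\theta$ are exactly the convex combinations of the count vectors of the lists $\sigma$.

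For each pair $(r,h)$, impose one copy of the system for $R_{(r,h)}$, with its finite right-hand sides multiplied by $\theta_{r,h}$. Call its projection $x^{r,h}$. This vector lies in $C$ when $\theta_{r,h}=0$. If $\theta$ combines the lists with weights $p_\sigma>0$, the other projections sum to

$$\sum_\sigma p_\sigma\sum_i x^{r_i,g_i}/\theta_{r_i,g_i}.$$

Hence $\sum_{r,h}x^{r,h}$ lies in the convex hull in (5). Taking $\theta$ to be a single count vector shows that every term of that union is attained. Counting inequalities gives (2). ∎

## 3. Lifting for partial pattern matrices

A *conjunction of width $r$* is the indicator that at most $r$ specified coordinates have specified values. A *conical $r$-junta* is a nonnegative combination of such conjunctions.

Let $\Sigma$ be the vertex set of a graph in which every vertex is within distance two of a root $*$. Its elements are called *states*. A *hint* is a set consisting of one state or two adjacent states. The elements of $[m]\times[n]$ are *cells*, and a *selection* $I\in[n]^m$ chooses the cells $(k,I_k)$.

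A *partial pattern matrix* for $\varphi:\Sigma^m\to\mathbb R_{\ge0}$ is a nonnegative matrix $Z$ of the following form. Its rows are the arrays $A\in\Sigma^{m\times n}$. Its columns are pairs $(I,B)$, where $B$ assigns a hint to each unselected cell. We require only that

$$Z(A,(I,B))=\varphi(A_I)\quad\text{whenever }A_c\in B_c\text{ for every unselected cell }c.$$

**Theorem 7.** *Let $M$ be a sufficiently large integer. Suppose $m,|\Sigma|,\max\varphi\le M$, $n=M^{113}$, and $1\le r\le m$. If a partial pattern matrix for $\varphi$ has entries at most $2^M$ and nonnegative rank less than $M^r$, then some conical $r$-junta is within $3/M$ of $\varphi$ at every point.*

**3.1. A switching lemma.** Let $\Lambda$ be a finite set with a reflexive relation $\to$, and let $\Phi:\Lambda^{m\times n}\to\mathbb R$. A *move* from an array $X$ on a set $U$ of at most $m$ cells replaces each $X_c$, $c\in U$, by some $X'_c$ with $X_c\to X'_c$.

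Call $X$ *$(H,\tau)$-tame* if there is a family $\mathcal H(X)$ of nonempty cell sets with two properties. It has at most $H^s$ members of each size $s$. Every move on a set containing no member changes $\Phi$ by at most $\tau$.

Fix $\beta\in\Lambda^m$, and put

$$\Lambda_k=\{a\in\Lambda:z\to\beta_k\text{ and }z\to a\text{ for some }z\in\Lambda\}.$$

Choose a selection $I$ and values $B_c\in\Lambda$ on the unselected cells uniformly at random. Write $B[a]$ for the array obtained by placing $a\in\Lambda^m$ in the selected cells.

**Lemma 8.** *Suppose $m,|\Lambda|\le M$, $r\ge1$, and $\theta=2M^5H/n\le1/2$. With probability at least $1-2\theta^r$, either some $B[a]$ is not $(H,\tau)$-tame, or the function $a\mapsto\Phi(B[a])$ on $\prod_k\Lambda_k$ is within $2m\tau$ of a real-valued decision tree of depth less than $r$.*

*Proof.* **The tree.** At a node, let $a$ consist of the answers so far, completed by $\beta$. A *witness* is a set $S$ of unqueried coordinates with values $b\in\prod_{k\in S}\Lambda_k$, such that writing $b$ into $a$ changes $\Phi(B[a])$ by more than $2\tau|S|$. If there is none, output $\Phi(B[a])$; the error is at most $2m\tau$. Otherwise choose a witness with $|S|$ minimum and query all of $S$. By minimality,

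$$\text{writing }b\text{ and writing a proper restriction of }b\text{ give values more than }2\tau\text{ apart.}\tag{6}$$

**Encoding.** Suppose all $B[a]$ are tame and some branch makes $s\ge r$ queries. Let its rounds query $S_1,S_2,\dots$, with union $S$. For every $k\in S$, record $k$, its round, its witness value $b_k$, and its answer. There are at most $M^{4s}$ records.

For $k\in S$, choose $z_k$ with $z_k\to\beta_k$ and $z_k\to b_k$. Let $B'$ be the array $B[\beta]$ with these $z_k$ substituted. Record $B'$ and the positions $I_k$ for $k\notin S$. There are at most $n^{m-s}|\Lambda|^{mn-m+s}$ possibilities.

**Recovering the positions.** Suppose some of the selected cells indexed by $S$ are still unknown. Let $i$ be the first round with an unknown cell. Starting from $B'$, overwrite the known cells indexed by $S$. Use the answers for rounds before $i$, the witness values for round $i$, and $\beta$ for later rounds. The decoder can construct this array $X$. It is tame, since it has the form $B[a]$.

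Consider two moves from $X$ on the unknown cells. The first sends all of them to their $\beta$-values. The second sends those of round $i$ to their witness values and the others to their $\beta$-values. By (6), the results differ by more than $2\tau$. Hence some member of $\mathcal H(X)$ consists of unknown cells. Record its size and its index in $\mathcal H(X)$. Its cells become known, and we repeat.

The recorded sizes sum to $s$, so this last record has at most $2^sH^s$ possibilities. Together the records determine $(I,B)$. There are $n^m|\Lambda|^{mn-m}$ pairs in all, so the fraction encoded is at most $\sum_{s\ge r}\theta^s\le2\theta^r$. ∎

**3.2. Averages of nonnegative functions.** Now let $\Lambda$ be the set of hints, with $X_c\to X'_c$ meaning $X_c\supseteq X'_c$.

**Lemma 9.** *Let $f:\Sigma^{m\times n}\to[2^{-t},1]$, where $t\ge2$, and let $F(X)$ be the average of $f$ over $\prod_cX_c$. If $0<\delta\le1/(4m)$, then every array $X$ of hints is $(4t/\delta^2,4m\delta)$-tame for $\Phi=\ln F$.*

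*Proof.* Regard the two-element hints as uniform variables in $\{\pm1\}$, and expand $f$ in their characters $\chi_S$. Let $\mathcal H(X)$ consist of the nonempty $S$ with $|\hat f(S)|\ge\delta^{|S|}F(X)$. A move fixes at most $m$ variables. If they contain no member, the relative change of $F$ is at most $(1+\delta)^m-1\le2m\delta$. Thus $\ln F$ changes by at most $4m\delta$.

Suppose there are $h$ members of size $s$. Let $Y$ be the sum of their characters, signed to agree with $\hat f$. Hypercontractivity gives $\|Y\|_t\le(t-1)^{s/2}\|Y\|_2$ [14, Theorem 9.21]. By Hölder's inequality and $2^{-t}\le f\le1$,

$$h\delta^sF(X)\le\mathbb E[fY]\le F(X)^{1-1/t}\|Y\|_t\le2F(X)t^{s/2}\sqrt h.$$

Therefore $h\le(4t/\delta^2)^s$. ∎

**3.3. Selection in two stages.**

*Proof of Theorem 7.* Put $t=M^2$ and fix $f:\Sigma^{m\times n}\to[2^{-t},1]$, with averages $F$. Split each row of the array into $M^9$ groups of $M^{104}$ cells. There are at most $M^{10}$ groups.

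First select one cell from every group, and give random hints $B^1$ to the other cells. This defines a function $\Psi(\beta)=\ln F(B^1[\beta])$ on $\Sigma^{m\times M^9}$, where states are identified with one-element hints. Treat the groups as rows. With $\delta=M^{-25}$, Lemma 9 makes every array $(4M^{52},4M^{-15})$-tame.

Apply Lemma 8 with size bound $M^{10}$ and depth $M^2$; here $\theta=8/M^2$. For each fixed $\beta$, with probability at least $1-2^{1-M^2}$, we obtain a tree that approximates $\Psi$ within $8M^{-5}$ on all arrays whose entries are equal or adjacent to those of $\beta$. A move that avoids the coordinates queried on input $\beta$ reaches the same leaf. Taking these coordinates as singletons shows that $\beta$ is $(M^2,16M^{-5})$-tame for $\Psi$, under the relation "equal or adjacent."

Next, independently select one of the $M^9$ surviving cells in each row, and give random states $B^2$ to the others. The two stages define a column $(I,B)$ whose distribution does not depend on $f$. The probability that some $B^2[a]$ is not tame for $\Psi$ is at most $M^M2^{1-M^2}$.

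Apply Lemma 8 to $\Psi$, with base point $(*,\dots,*)$. Now every $\Lambda_k$ is $\Sigma$, and $\theta=2/M^2$. For large $M$, with probability at least $1-M^{-r}$, the function $a\mapsto\ln F(B[a])$ is within $M^{-2}$ of a decision tree of depth less than $r$.

Finally, write $Z=\sum_{j=1}^Rf_j(A)f'_j(I,B)$ with nonnegative factors, $R<M^r$, and $\max f_j=1$. Then $f'_j\le2^M$. Replacing each $f_j$ by $\max(f_j,2^{-t})$ changes the entries by at most $1/(2M)$. By a union bound, one column has the required tree $\mathcal T_j$ for every $j$. Averaging over its hints shows that $\sum_jf'_j(I,B)F_j(B[a])$ is within $1/(2M)$ of $\varphi(a)$. Hence

$$\sum_jf'_j(I,B)\exp(\mathcal T_j(a))$$

is a conical $r$-junta within $3/M$ of $\varphi$. ∎

## 4. Multiples of the exponent below the group order

Throughout this section, $\rho\mid N$, $N<q$, and $g\ne0$. Enumerate $\Gamma$ arbitrarily as $\{\alpha_j:j\in\mathbb Z_q\}$.

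**4.1. Valid inequalities.** A *marking* assigns to each vertex $v$ of the transportation graph a color in $\mathbb Z_q\cup\{\circ\}$ and an offset $L(v)\in\Gamma$. Each color must occur equally often among sources and sinks. The *reduced label* of $e=(v,w)$ is $\gamma_e-L(v)+L(w)$. Define arc costs $c$ as follows.

| Tail color | Head color | Reduced label | Cost |
|---|---|---|---|
| any | the same | $0$ | $0$ |
| $j$ | $j+1$ | $0$ | $1$ |
| $\circ$ | $j+1$ | $\alpha_j$ | $q$ |
| $j$ | $\circ$ | $g-\alpha_j$ | $0$ |

All other arcs cost $2q$.

**Lemma 10.** *For every marking, $c^\top x\ge2q-1$ is valid for $T_n$.*

*Proof.* Take an integer flow of label $g$ and cost less than $2q$. Since $N\Gamma=0$, its reduced labels also sum to $g$. Identifying vertices of equal color turns it into a circulation.

It uses only arcs listed in the table, and at most one unit leaves $\circ$. As $g\ne0$, exactly one unit leaves, say toward $j+1$, and exactly one returns, say from $j'$. Then $\alpha_j+g-\alpha_{j'}=g$, so $j'=j$. Conservation forces at least one unit along each of the $q-1$ color changes from $j+1$ around to $j$. The cost is at least $2q-1$. ∎

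**4.2. Construction.** Let $r$ be a large integer, and set

$$K=54q^2,\qquad h=(2K)^{2r+1},\qquad\ell=3r.$$

There are $5h$ *path sites*, numbered $1,\dots,5h$. There are also $q\ell$ *layers*, indexed by $\mathbb Z_{q\ell}$, with $h$ sites each. Let $m$ be the total number of sites and put $M=2q^3m^2$.

Each site receives a row of $M^{113}$ cells. A cell contains sources $s_l$ and sinks $t_l$, where $l$ is a site or the extra index $0$. Altogether there are $n'\le M^{114}$ sources and equally many sinks. A cell has the following possible states.

- In the *idle state* $o\in\Gamma$, all colors are $\circ$. The vertices $s_0,t_0$ have offset $o$, and all others have offset $0$.
- An *active state* $(o,l,l',j,j')$ names two sites $l,l'$ and two colors $j,j'\in\mathbb Z_q$. It is obtained from idle state $o$ by giving color $j$ to $t_l,s_0$ and color $j'$ to $t_0,s_{l'}$.

Every array of states is a marking. Join the root, idle state $0$, to the other idle states. Join idle state $o$ to every active state with first entry $o$. This defines the graph on $\Sigma$, and $|\Sigma|\le M$.

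For each hint, fix a perfect matching inside the cell that costs zero in every state of the hint. If the hint has only idle states, use the arcs $s_l\to t_l$ of label zero. Otherwise use $s_0\to t_l$ and $s_{l'}\to t_0$, match the remaining vertices arbitrarily, and choose the arcs of reduced label zero.

For a column $(I,B)$, define a flow as follows. In each unselected cell, send $N$ units along every arc of the matching for its hint. Write $s^k_l,t^k_l$ for the vertices of the selected cell of site $k$. Among these vertices, send

- $N$ units on $s^k_l\to t^l_k$, for all sites $k,l$;
- $N$ units on $s^k_0\to t^k_0$ for each layer site $k$, and $N-1$ units for each path site $k$;
- one unit on $s^k_0\to t^{k+1}_0$ for $1\le k<5h$, and one unit on $s^{5h}_0\to t^1_0$.

The last arc has label $g$, and the other listed arcs have label zero. This flow belongs to $T_{n'}$.

The slacks of Lemma 10 at these flows form a partial pattern matrix. Its function $\varphi$ is the cost of the listed flow minus $2q-1$. Thus $0\le\varphi\le2qNm(m+1)\le M$, and all matrix entries are at most $2^M$ for large $r$.

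**4.3. Four distributions.** We define a distribution $\mathcal D_{w,\sigma}$ on $\Sigma^m$ for

$$(w,\sigma)\in\{(1,1),(2,1),(2K,1),(2K,K)\}.$$

First choose $\sigma$ path sites, called *steps*. For $\sigma=1$, the step is uniform in $\{2h+1,\dots,3h\}$. For $\sigma=K$, choose a scale $\kappa$ uniformly from $\{2K,(2K)^2,\dots,(2K)^{2r}\}$ and a site $e$ uniformly from $\{h+1,\dots,3h\}$. The steps are

$$e,\ e+2\kappa,\ \dots,\ e+2(K-1)\kappa.$$

All other path sites are idle. Their offset is $0$ before the first step and $g$ after the last. Between consecutive steps, the first $\kappa$ sites have offset $g$ and the remaining $\kappa-1$ have offset $0$.

Next choose a uniform *type* $j\in\mathbb Z_q$, and regard the steps as active members of layer $j\ell$. In each layer, activate a uniformly random set of its $h$ sites so that the layer has $w$ active members in total. The other layer sites are idle with offset $0$. Link the active members of each layer to those of the next by a uniformly random bijection. All these choices are independent.

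The state of an active member of layer $i$ records its predecessor as $l$ and its successor as $l'$. Its two colors are $\lceil i/\ell\rceil$ and $\lceil(i+1)/\ell\rceil$, modulo $q$. Its offset is $\alpha_j$ if it is a step, and $0$ otherwise. The two colors differ exactly in the $q$ *junction layers*, whose indices are multiples of $\ell$.

All arcs $s^k_l\to t^l_k$ cost zero. The arcs $s^k_0\to t^k_0$ contribute $Nqw-\sigma$. Entering a step along the path costs $q$, and leaving it costs zero. Each of the $\sigma-1$ returns from offset $g$ to offset $0$ between steps costs $2q$. The remaining arcs, including the closing arc, cost zero. Thus, on the support of $\mathcal D_{w,\sigma}$,

$$\varphi=q(Nw-1)+(3q-1)(\sigma-1).\tag{7}$$

**Lemma 11.** *Let $p_{w,\sigma}$ be the probability of a conjunction of width $r$ under $\mathcal D_{w,\sigma}$. Then*

$$(1-o(1))\,p_{2,1}\le\frac{2q-1}{q-1}\,p_{1,1}+\frac1{K^2}\,p_{2K,1}+\frac8{K^2}\,p_{2K,K},\tag{8}$$

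*where $o(1)\to0$ as $r\to\infty$, uniformly over conjunctions.*

*Proof.* Assume $p_{2,1}>0$. Call a site *named* if the conjunction prescribes an active state for it, or records it as a predecessor or successor. There are at most $2r<\ell$ recorded links. They therefore form some number $k$ of disjoint paths, each with at most one site in a junction layer. At most one path site is named. If there is one, its named neighbor determines the type $j$.

Let $n_i\le2$ count the named members of layer $i$, including a named step, and let $e_i$ count the recorded links leaving that layer. Put

$$\omega(w)=\prod_i\frac{(w)_{n_i}}{(w)_{e_i}}.$$

This is a product of $\sum_i(n_i-e_i)=k$ factors, each equal to $w$ or $w-1$. Hence $\omega(2K)\ge K^k\omega(2)$. If $k\le1$, then all $n_i\le1$ and $\omega(w)=w^k$.

Let $\pi_\sigma$ be the probability that the idle prescriptions on the path hold and that the named path site, if any, is a step. Condition on this event and on a type consistent with the conjunction. If a layer activates $w'$ of its own sites, then $b$ given sites are all active with probability $(w')_b/(h)_b$. Given that the named sites are active, the recorded links occur with probability $\prod_i1/(w)_{e_i}$. The idle prescriptions in the layers then hold with probability $1-O(rK/h)$. Colors and offsets of active sites impose no further condition. Consequently, for $w\ge\max_in_i$,

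$$p_{w,\sigma}=(1-o(1))\,\zeta\,\pi_\sigma\,\omega(w)\,\xi(w,\sigma).\tag{9}$$

Here $\zeta$ collects the denominators $(h)_b$ and is independent of $w$ and $\sigma$. The factor $\xi$ accounts for the type and for the places taken by steps in layer $j\ell$.

**No path site is named.** Let $\nu=\sum_jn_{j\ell}\le k$. For $\sigma=1$,

$$\xi(w,1)=\frac1q\sum_j\frac{(w-1)_{n_{j\ell}}}{(w)_{n_{j\ell}}}=1-\frac{\nu}{qw}.$$

If $k=0$, then $\omega\xi=1$. If $k=1$, then $\omega\xi$ equals $w$ or $w-1/q$. In both cases $p_{2,1}/p_{1,1}\le(1+o(1))(2q-1)/(q-1)$. If $k\ge2$, then $\xi$ is nondecreasing in $w$, and (9) gives $p_{2K,1}\ge(1-o(1))K^2p_{2,1}$.

**A path site $e^*$ is named.** Now

$$\xi(w,\sigma)=\begin{cases}\dfrac1{qw},&n_{j\ell}=1,\\[2mm]\dfrac1{qw}\cdot\dfrac{w-\sigma}{w-1},&n_{j\ell}=2.\end{cases}$$

If $k=1$, then $\omega\xi=1/q$, so $p_{2,1}=(1+o(1))p_{1,1}$.

Suppose $k\ge2$. We have $\xi(2K,K)\ge\xi(2,1)/(2K)$ and $\pi_1=1/h$. At each scale $\kappa$, the site $e^*$ is one of the $K$ steps with probability $K/(2h)$. When this happens, the other path sites agree with the one-step configuration at $e^*$, except possibly at distances in $[\kappa,2K\kappa)$ from $e^*$.

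These $2r$ ranges of distances are disjoint, and at most $r$ sites are prescribed. Thus at least half the scales preserve all idle prescriptions, and $\pi_K\ge K\pi_1/4$. Now (9) gives

$$p_{2K,K}\ge(1-o(1))\cdot\frac K4\cdot K^2\cdot\frac1{2K}\,p_{2,1}=(1-o(1))\frac{K^2}8\,p_{2,1}.$$

In every case, one term on the right of (8) suffices. ∎

*Proof of Theorem 2(a).* Suppose a conical $r$-junta is within $3/M$ of $\varphi$. Sum (8) over its conjunctions and use (7). Both values of $\varphi$ with $w=2K$ are at most $3q^2K$, so

$$q(2N-1)\le\frac{2q-1}{q-1}\,q(N-1)+\frac{27q^2}K+o(1).$$

Equivalently,

$$\frac{q(q-N)}{q-1}\le\frac12+o(1).$$

Since $N<q$, this is false for large $r$. Theorem 7 therefore gives $\operatorname{xc}(T_{n'})+1\ge M^r$.

There is an absolute constant $c_1$ with $r\log q\le\log M\le c_1r\log q$. Given $n$, take $r=\lfloor\log n/(114c_1\log q)\rfloor$. Then $n'\le n$, and

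$$\log(\operatorname{xc}(T_n)+1)\ge r^2\log q=\Omega(\log^2n/\log q).\qquad∎$$

## 5. Divisors that are not multiples of the exponent

**5.1. A shifted defect matrix.** Fix an integer $p\ge2$ and $0<\varepsilon<1$. The rows of the matrix $Z_n$ are the maps $L:V(K_{n,n})\to\mathbb Z_p$ with sum zero. Its columns are the perfect matchings $M$ with edge labels in $\mathbb Z_p$ summing to one. An edge $xy$ of $M$ is *defective* if its label differs from $L(x)+L(y)$. The entry $Z_n(L,M)$ is the number of defective edges minus $\varepsilon$, and is positive.

**Proposition 12.** *For fixed $p$ and $\varepsilon$, one has $\operatorname{rk}_+Z_n=2^{\Omega(n)}$.*

*Proof.* Suppose instead that $\log\operatorname{rk}_+Z_n=o(n)$ along a subsequence. Fix a large $K\equiv1\pmod p$.

Consider two operations on pairs $(L,M)$. A *shift* adds $z$ and $-z$ to the values of $L$ at the ends of a nondefective edge. A *switch* replaces two nondefective edges by the other two edges on their ends, labeled to be nondefective. We first show that $Z_K$ is a nonnegative mixture of nonnegative rank-one matrices invariant under both operations.

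**Invariance.** Passing to a submatrix, assume $n=K+3h$, and take a factorization of $Z_n$ with $R=2^{o(h)}$ terms. Extend a pair $(L,M)$ of size $K$ by $h$ copies of $K_{1,1}$ and $h$ copies of $K_{2,2}$, with all new edge labels zero. On the $i$th copy of $K_{1,1}$, the row takes uniformly random values $(z_i,-z_i)$. On each copy of $K_{2,2}$, the row is zero and the column takes a uniformly random perfect matching.

Then apply a uniformly random symmetry $\sigma$. The symmetry group is generated by permutations of each side and by translations. A translation adds a zero-sum map $L'$ to the row and adds $L'(x)+L'(y)$ to the label of each matching edge $xy$. Averaging the $j$th row and column factors over the independent extensions gives a rank-one matrix $W_{\sigma,j}$, and

$$Z_K=\mathbb E_\sigma\sum_jW_{\sigma,j}.$$

Fix $(L,M)$ and a nondefective edge, and shift it by a uniform $z_0\in\mathbb Z_p$. Sample a term $J$ with probability proportional to its value at the resulting entry of $Z_n$. Given $\sigma$, the variables $z_0,\dots,z_h$ are independent, so their mutual informations with $J$ satisfy

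$$\sum_{i=0}^h I(z_i;J\mid\sigma)\le\ln R.$$

The summands are equal. Indeed, translating by $-L$, exchanging the chosen edge with the $i$th new edge, and translating back is a symmetry that interchanges $z_0$ and $z_i$. Hence $I(z_0;J\mid\sigma)=o(1)$.

Given $\sigma$ and $z_0$, the law of $J$ is the vector of values of the $W_{\sigma,j}$ at the shifted pair, divided by $Z_K(L,M)$. Pinsker's inequality therefore gives

$$\mathbb E_\sigma\sum_j|W_{\sigma,j}(L,M)-W_{\sigma,j}(L',M')|=o(1)\tag{10}$$

whenever the two pairs differ by a shift. The same argument, using the $h$ random matchings of $K_{2,2}$, proves (10) for switches.

Normalize the nonzero $W_{\sigma,j}$ to have entry sum one. This expresses $Z_K$ by measures of fixed total mass on a compact set. By (10), a weak limit gives $Z_K=\int W\,d\mu(W)$ with $\mu$ supported on invariant matrices.

**Counting.** Let $W(L,M)=f(L)f'(M)$ be invariant. Suppose $W(L,M)>0$, and let $H$ be the set of defective edges, with their labels. Switches produce every matching outside $H$. Combined with shifts, they produce every zero-sum change of $L$ outside the ends of $H$. Every column containing $H$ occurs in this way. Each operation changes only one argument of $W$, so

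$$f\text{ is constant on the rows agreeing with }L\text{ on the ends of }H,\quad f'\text{ is constant on the columns containing }H.\tag{11}$$

Fix a matching $M$ with all $K$ labels equal to one. For $H\subseteq M$ with $|H|\equiv1\pmod p$, obtain $M_H$ by changing the labels outside $H$ to zero. Call $H$ *live* if $W(0,M_H)>0$. In that case $W(0,M_H)=W(0,M)$ by (11).

Suppose $H,H'$ are live sets of size $p+1$, and $H\cap H'\subseteq\{e\}$ for some $e\in H$. Let $L'$ be one at one end of each of the $p$ edges of $H\setminus\{e\}$, and zero elsewhere. Applying (11) to $H'$ gives $f(L')=f(0)$. Thus $W(L',M_H)>0$, and $e$ is the only defective edge of this pair. A second application of (11) shows that $\{e\}$ is live.

Fix one live set $H'$ of size $p+1$, if there is one. Every live set of that size contains a live singleton or meets $H'$ in at least two edges. For a uniform $(p+1)$-set $H$ and a uniform edge $e$, it follows that

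$$\mathbb E_HW(0,M_H)\le(p+1)\,\mathbb E_eW(0,M_{\{e\}})+\binom{p+1}2^2\binom K2^{-1}W(0,M).$$

Integrating gives $p+1-\varepsilon\le(p+1)(1-\varepsilon)+O(p^4/K)$. This is false for large $K$. ∎

**5.2. Embedding in the transportation hull.**

*Proof of Theorem 2(b).* Choose $t\in\Gamma$ with $Nt\ne0$, and let $p$ be its order. Write $g=Na+g_0$, where either $g_0=0$ or $g_0\notin N\Gamma$. Then $g_0+Nt\notin\{0,g_0\}$. Identify $\mathbb Z_p$ with the subgroup generated by $t$, and add a source $x_0$ and a sink $y_0$ to $K_{n,n}$.

For a column $M$ of $Z_n$, send $N$ units along each of its labeled edges. From $x_0$ to $y_0$, send $N-1$ units with label $a-t$, and one unit on the arc $e_0$ of label $a-t+g_0$. The total label is $g$, so this flow lies in $T_{n+1}$.

Extend a row $L$ by $L(x_0)=a-t$ and $L(y_0)=0$. For $e=(x,y)$, put $\gamma'_e=\gamma_e-L(x)-L(y)$. Every feasible integer flow has $\gamma'$-label $g_0+Nt$. Give cost $0$ to arcs with $\gamma'_e=0$. Give cost $1$ to $e_0$ if $g_0\ne0$, and cost $2$ to all remaining arcs.

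An integer flow of cost at most one has $\gamma'$-label $0$ or $g_0$. Hence every feasible flow costs at least $2$, and in particular at least $1+c_{e_0}$. The slacks of the latter inequality at our flows form the matrix $2NZ_n$ with $\varepsilon=1/(2N)$. Apply Proposition 12. ∎

## 6. Capacities and cographic integer hulls

*Proof of Theorem 1.* If $\rho\mid N$ and $g=0$, then $Q=NP$ by Section 2.1. If $\rho\mid N$ and $N\ge q$, use Theorem 3. In every other case, Theorem 2 applies to the uncapacitated hulls $T_n$.

For circulations, add a vertex with an arc to every source and an arc from every sink, all of label zero. Make all balances zero and all capacities $N$. The face on which the new arcs are saturated is isomorphic to $T_n$. ∎

*Proof of Corollary 4.* We use two facts from [2, Lemmas 31–34]. First, $A$ has at most $6n$ distinct nonzero rows. Second, for every integer $b$, the hull $P_I(A,b)$ is affinely isomorphic to an uncapacitated flow hull for a group of order $\Delta$. Its graph has $m$ arcs and $m-n+1$ vertices, its incidence matrix satisfies $DA=0$, and its balance vector is $Db$.

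We may assume $P(A,b)\ne\emptyset$ and keep only the strongest inequality for each distinct nonzero row. This preserves the hypotheses and gives $m\le6n$. The condition on $b$ makes $Db$ divisible by $N$. When $\Delta\mid N$, Theorem 3 gives both upper bounds.

For the lower bounds, start from a transportation hull $T_k(\Gamma,g,N)$ with $|\Gamma|=\Delta$. Let the columns of $A_0$ be the signed fundamental cycles of a spanning tree. They form a basis of the integer circulations. The matrix $A_0$ is totally unimodular and has cographic row matroid.

Differences of parallel arcs realize every label, so the circulations of label zero form a sublattice of index $\Delta$. It has a basis matrix $A=A_0H$ with $|\det H|=\Delta$. Thus $A$ is strictly $\Delta$-modular with the same row matroid.

Let $b$ be a feasible integer flow of label $g$. The map $x\mapsto b-Ax$ identifies $P_I(A,b)$ with $T_k$. If $\chi$ is the incidence vector of a perfect matching, then $b-N\chi\in\operatorname{col}(A)$, as required. The matrix $A$ has $O(\Delta k^2)$ columns. When $\Delta\nmid N$, take $\Gamma$ cyclic and apply Theorem 2(b).

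Finally, if $\Delta$ is not squarefree, choose a noncyclic $\Gamma$ of order $\Delta$ and use $T_k(\Gamma,g,\rho)$ with $g\ne0$. The vertices of the linear relaxation are the vectors $\rho\chi$. Their differences have label zero, so the vertices of $P(A,b)$ differ by integer vectors. Hence $P(A,b)$ is a translate of an integral polytope. Since $\rho<\Delta$, Theorem 2(a) gives the claimed bound. ∎

## 7. Concluding remarks

For a fixed group, Theorem 1 locates the boundary of polynomial extension complexity among divisible instances. Divisibility by the exponent removes the obstruction inherited from matching. For noncyclic groups and nonzero targets, a second obstruction remains until the divisor reaches the group order.

Two quantitative gaps are left. In the range of Theorem 2(a), our lower bound is quasipolynomial, while the upper bound from [2] is $2^{O(n)}$. We do not know the true order even for $\Gamma=(\mathbb Z/2\mathbb Z)^2$ and $N=2$. Also, for $q\le N<\lambda q$, the exponent in (1) grows with the group. It remains open whether $N=q$ always permits a formulation polynomial jointly in $q$ and the graph size.

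The odd-red matching polytope has facets with large and varied coefficients [13]. Its sum with the even polytope has a cubic formulation by Theorem 3, and it would be interesting to describe that sum in the original variables.
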